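# Trading Grammars for Decision Procedures in Team Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine that learns an indexed family from positive data gains nothing by conjecturing grammars instead of decision procedures. Results of Jain and Sharma imply that a team can gain something. This paper determines how much.

Suppose that a team of $n$ grammar learners, $m$ of which must succeed, is to be replaced by $g$ grammar learners and $k$ learners of decision procedures, one of which must succeed. We show that the replacement is possible on all indexed families if and only if
$$2^k\bigl(2m-n+g\lceil m/2\rceil\bigr)>m.$$
We also obtain the following.

(a) Without grammar learners, $k$ machines suffice exactly when $m/n>2^k/(2^{k+1}-1)$. At ratio $1/2$ no finite number suffices.

(b) For a probabilistic learner with success probability $p$, the exact condition is $1/p<2+g/2-2^{-k}$.

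(c) On arbitrary classes of computable languages, the factor $2^k$ disappears.

(d) An oracle changes the answer in (a) if and only if it is high.

## 1 Introduction

A learner of a computable language may describe it by a grammar, which enumerates the language, or by a decision procedure, which also rejects nonmembers. On an indexed family, a single learner can always supply the second description if it can supply the first.

Jain and Sharma [12] found that teams behave differently. With decision procedures as hypotheses, a team can be merged into one machine as soon as more than half of its members succeed. With grammars, more than two thirds are needed, even on indexed families. So some teams of grammar learners cannot be replaced by *one* learner of decision procedures. It is natural to ask how many such learners are needed.

The answer is logarithmic. If $m$ out of $n$ grammar learners succeed and $m/n>1/2$, then the number needed in the worst case is exactly
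$$1+\Bigl\lfloor \log_2\frac{m}{2m-n}\Bigr\rfloor .$$
The two aggregation ratios of [12] are therefore the first term and the limit of one sequence of thresholds,
$$\tfrac23,\ \tfrac47,\ \tfrac8{15},\ \tfrac{16}{31},\ \ldots\ \longrightarrow\ \tfrac12 .$$
At ratio $1/2$ and below, some grammar learners have to be retained. We therefore study teams that contain both kinds of learners, and settle the following problems.

(1) Which mixed teams replace a given team on all classes of computable languages?

(2) Which mixed teams replace it on all indexed families?

(3) Which mixed teams replace a probabilistic learner on all indexed families?

(4) Which oracles reduce the number of machines needed when only decision procedures are allowed?

The main result is the answer to (2), and in particular its dependence on the number of decision procedure learners. It contains the two main theorems of [12] as special cases.

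Sections 2 and 3 give the definitions and discuss related work. Section 4 recalls previous results. Section 5 answers (1), and Section 6 answers (2)–(4). The proofs of the theorems are in the Appendix.

## 2 Hypotheses: grammars and decision procedures

Let $N$ be the set of natural numbers. A *language* is a nonempty subset of $N$. Fix an acceptable programming system $\varphi$, and let $W_e$ be the domain of $\varphi_e$. We call $e$ a *grammar* for $L$ if $W_e=L$, and a *decision procedure* for $L$ if $\varphi_e$ is the characteristic function $\chi_L$.

The class of computable languages is $\mathbf{REC}$. An *indexed family* is a class $\{L_0,L_1,\ldots\}$ of languages for which "$x\in L_i$" is decidable in $x$ and $i$. The collection of indexed families is $\mathbf{INDEX}$.

A *text* for $L$ is an infinite sequence $T$ whose range is $L$. Its first $s$ terms form $T[s]$. A *machine* is a total computable map from finite sequences to $N$. It *converges* to $e$ on $T$ if it maps almost every $T[s]$ to $e$.

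**Definition 1** [3, 10] Let $\mathbf M$ be a machine.

(a) $\mathbf M$ **TxtEx**-*identifies* $L$ if it converges to a grammar for $L$ on every text for $L$.

(b) $\mathbf M$ **TxtExCI**-*identifies* $L$ if it converges to a decision procedure for $L$ on every text for $L$.

(c) Let $H_0,H_1,\ldots$ be any sequence of sets. $\mathbf M$ *identifies $L$ in the hypothesis space $H$* if, on every text for $L$, it converges to some $e$ with $H_e=L$. The space is *indexed* if "$x\in H_e$" is decidable.

We call a machine a *grammar learner* when it is judged by (a), and a *decision learner* when it is judged by (b). On indexed families, decision procedures and indexed hypothesis spaces are interchangeable, machine by machine.

**Proposition 1** *Let $\mathcal S$ be a subclass of an indexed family $\{L_0,L_1,\ldots\}$. The following are equivalent.*

*(a) Some machine* **TxtExCI**-*identifies every language in $\mathcal S$.*

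*(b) Some machine identifies every language in $\mathcal S$ in the space $L_0,L_1,\ldots$.*

*(c) Some machine identifies every language in $\mathcal S$ in an indexed hypothesis space.*

*Proof.* From a decision procedure $e$ for a member of the family, one finds in the limit the least $i$ for which there is no $x$ with $\varphi_e(x){\downarrow}\neq\chi_{L_i}(x)$. So (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by the s-m-n theorem. □

## 3 Learning by mixed teams and related work

Throughout the statements of results, $m,n,g,k$ are natural numbers with $0<m\le n$ and $g+k\geq 1$.

**Definition 2** [12, 16, 20] A class $\mathcal L$ belongs to $\mathbf{Team}^m_n\mathbf{TxtEx}$ if there are $n$ machines such that each $L\in\mathcal L$ is **TxtEx**-identified by at least $m$ of them. The collection $\mathbf{Team}^m_n\mathbf{TxtExCI}$ is defined likewise. The collection $[\mathbf{Team}^m_n\mathbf{TxtEx}]_{\mathbf{Index}}$ consists of the indexed families learned in this way in an indexed hypothesis space. The prefix $\mathbf{Team}^1_1$ is omitted.

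**Definition 3** A class $\mathcal L$ belongs to $\mathbf{Mix}(g,k)$ if there are $g$ grammar learners and $k$ decision learners such that each $L\in\mathcal L$ is identified by at least one of them.

By Proposition 1,
$$\mathbf{Mix}(0,k)\cap\mathbf{INDEX}=[\mathbf{Team}^1_k\mathbf{TxtEx}]_{\mathbf{Index}}.$$

A *probabilistic machine* is run with an infinite sequence of fair coin tosses, and may read the first $s$ tosses on an input of length $s$. Machines that toss more often can be slowed down to this form.

**Definition 4** [11, 18] Let $0<p\leq 1$. A class $\mathcal L$ belongs to $\mathbf{Prob}^p\mathbf{TxtEx}$ if some probabilistic machine, on each text for each $L\in\mathcal L$, converges to a grammar for $L$ with probability at least $p$.

For single machines, the difference between grammars and decision procedures was studied by Case and Lynes [6], and more recently by Berger et al. [4]. Tabe and Zeugmann [21] considered teams with anomalies on indexed families. Meyer [15] considered probabilistic learning of indexed families under monotonicity constraints. Charikar, Pabbaraju and Tewari [7] characterized learning with a list of $k$ guesses by nested tell-tales. Our simulation also descends through nested languages. The obstacle here, however, is purely computational, since each indexed family we construct for Theorem 4 can be learned by one noncomputable learner.

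Several ideas in the proofs come from earlier work. Counting the members that have converged is due to Pitt [18] and Pitt and Smith [19]. Majority voting among conjectures is standard; see [8, 11]. Our lower bound iterates two devices from [12]. One is a marker element that exposes a language created by a false guess. The other is a grammar whose language depends on whether an opponent stabilizes.

Our distribution of team members over a tree follows the labelled trees that Kummer [13] and Ambainis [2] use for Popperian one-shot learning of functions. The numbers $1/(2+g/2-2^{-k})$ are among those generated by Ambainis's recurrence. Problem (4) is modelled on Kummer's study of the oracles that overcome noninclusions between one-shot teams. The importance of high oracles for learning in the limit goes back to Adleman and Blum [1].

## 4 Previous results

The first result is well known. It follows from the argument for Angluin's characterization [3]; see also [14].

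**Theorem 1** $\mathbf{TxtEx}\cap\mathbf{INDEX}=[\mathbf{TxtEx}]_{\mathbf{Index}}$.

The results closest to ours are those of Jain and Sharma.

**Theorem 2** [12]

(a) $\mathbf{Team}^m_n\mathbf{TxtExCI}=\mathbf{Team}^1_{\lfloor n/m\rfloor}\mathbf{TxtExCI}$.

(b) *If $m/n>2/3$, then* $\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}\subseteq\mathbf{TxtEx}$. *This fails for $m=2$, $n=3$.*

(c) $\mathbf{Team}^2_4\mathbf{TxtEx}\cap\mathbf{INDEX}\not\subseteq\mathbf{Team}^1_2\mathbf{TxtEx}$.

So one decision learner suffices above ratio $2/3$, and does not suffice at $2/3$. These results give no upper bound at $2/3$ or below.

## 5 Results: Mixed teams for computable languages

We begin with classes that need not be indexed. Here decision learners contribute nothing in the worst case.

**Theorem 3** $\mathbf{Team}^m_n\mathbf{TxtEx}\cap 2^{\mathbf{REC}}\subseteq\mathbf{Mix}(g,k)$ *if and only if*
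$$2m-n+g\lceil m/2\rceil>m .$$

The positive half is an elementary repeated majority vote. It also serves as the first stage of the simulation for indexed families.

## 6 Results: Mixed teams for indexed families

### 6.1 The exact trade-off

On indexed families, every decision learner doubles the left side of the inequality.

**Theorem 4** $\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}\subseteq\mathbf{Mix}(g,k)$ *if and only if*
$$2^k\bigl(2m-n+g\lceil m/2\rceil\bigr)>m .$$

The cases $(g,k)=(1,0)$ and $(2,0)$ yield Theorem 2(b) and (c).

The reason for the doubling is easiest to see when $g=0$. Suppose that $n-m+d$ members have stabilized on a language $L$ of the family. At least $d$ of them are right about $L$. They are then wrong about any smaller language that contains the data on which they stabilized. If that smaller language is also in the family, $m$ other members must stabilize on it. Each level of a descending chain therefore uses up $2m-n$ members more than all the earlier levels together.

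The first corollary answers the question of the Introduction.

**Corollary 1**

*(a)* $\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}\subseteq[\mathbf{Team}^1_k\mathbf{TxtEx}]_{\mathbf{Index}}$ *if and only if $m/n>2^k/(2^{k+1}-1)$. For $m/n>1/2$, the least such $k$ is $1+\lfloor\log_2(m/(2m-n))\rfloor$.*

*(b) Some indexed family in* $\mathbf{Team}^1_2\mathbf{TxtEx}$ *is not learned by any finite team of decision learners.*

Part (a) is the case $g=0$ of Theorem 4. Part (b) follows from the uniformity of its proof, as explained in the Appendix.

Together with Proposition 1 and Theorem 2(a), part (a) tells us when any team with an indexed hypothesis space replaces a team of grammar learners.

**Corollary 2** *Let $0<m'\le n'$. Then*
$$\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}\subseteq[\mathbf{Team}^{m'}_{n'}\mathbf{TxtEx}]_{\mathbf{Index}}$$
*if and only if $2^{\lfloor n'/m'\rfloor}(2m-n)>m$. In particular, Theorem 1 extends to $m$-out-of-$n$ teams exactly when $m/n>2/3$.*

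The case $m=1$ of Theorem 4 says that one grammar learner can always be exchanged for one decision learner. A second cannot be exchanged for any number of them.

**Corollary 3** *Let $n\geq2$. Then* $\mathbf{Team}^1_n\mathbf{TxtEx}\cap\mathbf{INDEX}$ *is contained in* $\mathbf{Mix}(n-1,1)$, *but is not contained in* $\mathbf{Mix}(n-2,k)$ *for any $k$.*

### 6.2 Probabilistic learners and other hypothesis spaces

For probabilistic learners the rounding disappears.

**Theorem 5** *For every real $p$ with $0<p\leq1$,* $\mathbf{Prob}^p\mathbf{TxtEx}\cap\mathbf{INDEX}\subseteq\mathbf{Mix}(g,k)$ *if and only if*
$$\frac1p<2+\frac g2-\frac1{2^k}.$$

On the scale $1/p$, each grammar learner is worth $1/2$, whereas successive decision learners are worth $1/2,1/4,1/8,\ldots$. An unlimited supply of decision learners is thus worth exactly two grammar learners.

One might expect hypotheses more expressive than grammars to be harder still to replace by decision procedures. In fact grammars are already the worst case.

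**Theorem 6** *Let $H$ be any hypothesis space, with no effectiveness assumed, and let $p>2^k/(2^{k+1}-1)$. Suppose that an indexed family is learned in $H$ by a team with success ratio $p$, or by a probabilistic machine with success probability $p$. Then the family belongs to* $[\mathbf{Team}^1_k\mathbf{TxtEx}]_{\mathbf{Index}}$.

### 6.3 Oracles

Define $\mathbf{Mix}^X(0,k)$ by allowing the $k$ decision learners to consult an oracle $X$. Their conjectures remain ordinary programs. Let $K$ be the halting problem and $X'$ the jump of $X$. Call $X$ *high* if $K'\leq_T X'$.

**Theorem 7** *Consider the inclusion* $\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}\subseteq\mathbf{Mix}^X(0,k)$.

*(a) If $X$ is not high, it holds if and only if $2^k(2m-n)>m$.*

*(b) If $X$ is high, it holds if and only if $k\geq\lfloor n/m\rfloor$.*

An oracle therefore saves either no machines at all or as many as any oracle can. We leave open the effect of oracles when $g>0$.

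## Appendix

We prove the simulations first, then the matching diagonalizations, and finally Theorem 7.

### Notation

Finite objects are identified with their codes. The code of an object exceeds every number that occurs in it. The range of a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $\mathrm{SEQ}(L)$ is the set of finite sequences with content in $L$. For sequences, $\subseteq$ means "is an initial segment of".

A sequence $\sigma\in\mathrm{SEQ}(L)$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ whenever $\sigma\subseteq\tau\in\mathrm{SEQ}(L)$. The following lemma does not require $\mathbf M$ to be computable.

**Lemma 1** [5, 9] *If $\mathbf M$ converges on every text for $L$, then every $\sigma\in\mathrm{SEQ}(L)$ extends to a stabilizing sequence for $\mathbf M$ on $L$.*

Call a property $R(\xi,L)$ of a finite object and a language *testable* if there is a computable $f$ such that, for every language $L$ and text $T$ for $L$, the values $f(\xi,T[s])$ converge to the truth value of $R(\xi,L)$. Testable properties are closed under Boolean operations and bounded quantifiers. They include:

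- the property "$x\in L$";
- every $K$-computable property of $\xi$, by the limit lemma;
- every property "$S(\xi,\tau)$ for all $\tau\in\mathrm{SEQ}(L)$" with $S$ decidable.

For the last item, check at stage $s$ those $\tau\leq s$ whose content has already appeared in the text.

**Lemma 2** *Let $R$ be testable and $F$ computable. There is a machine with the following property. Whenever some $\xi$ satisfies $R(\xi,L)$, the machine converges on every text for $L$ to $F(\xi)$ for the least such $\xi$.*

*Proof.* At stage $s$, output $F(\xi)$ for the least $\xi\leq s$ that currently passes the test, and output $0$ if there is none. □

We say that this machine *searches for* $\xi$ and *outputs* $F(\xi)$.

### Proofs of the simulations in Theorems 3–6

We treat two cases together.

- In the *team case*, a class $\mathcal L$ is learned by $m$ out of $n$ grammar learners. Put $\theta=\lceil m/2\rceil$.
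- In the *probabilistic case*, $\mathcal L$ is learned with probability $p$. Put $n=1$, let $m$ be a rational with $0<m<p$, and put $\theta=m/2$.

For $\sigma\subseteq\tau$, consider the event that the output is $e$ on every $\rho$ with $\sigma\subseteq\rho\subseteq\tau$. Let $q_e(\sigma,\tau)$ be the number of members for which this happens in the team case, and its probability in the probabilistic case. It is a computable rational. It does not increase when $\tau$ is extended, and it does not decrease when $\sigma$ is extended within $\tau$. For $\sigma\in\mathrm{SEQ}(L)$ put
$$\lambda_e(\sigma,L)=\inf\{q_e(\sigma,\tau)\mid\sigma\subseteq\tau\in\mathrm{SEQ}(L)\}.$$

A *ballot* is a nonnegative function $w$ on $N$ with finite support. Its values are integers in the team case and rationals in the probabilistic case. Its *weight* is $|w|=\sum_e w(e)$. In both cases, $|w|\geq m/2$ implies $|w|\geq\theta$.

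A ballot is *right* for $L$ if every element of its support is a grammar for $L$, and *wrong* for $L$ if none is. It is *locked at* $(\sigma,L)$ if $\sigma\in\mathrm{SEQ}(L)$ and $w(e)\leq\lambda_e(\sigma,L)$ for all $e$. Being locked at $(\sigma,L)$ is testable.

**Lemma 3**

*(a) If $w$ is locked at $(\sigma,L)$, $L'\subseteq L$ and $\sigma\subseteq\sigma'\in\mathrm{SEQ}(L')$, then $w$ is locked at $(\sigma',L')$.*

*(b) The ballots locked at $(\sigma,L)$ have weight at most $n$. They are closed under restriction, and under addition of ballots with disjoint supports.*

*(c) Let $L\in\mathcal L$ and $\sigma\in\mathrm{SEQ}(L)$. For some $\sigma'\supseteq\sigma$, a ballot of weight $m$ that is right for $L$ is locked at $(\sigma',L)$.*

*(d) Let $L\in\mathcal L$, and let $v$ be wrong for $L$ and locked at $(\sigma,L)$. For some $\sigma'\supseteq\sigma$, a ballot of weight $|v|+m$ is locked at $(\sigma',L)$. Hence $|v|\leq n-m$.*

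*Proof.* Parts (a) and (b) follow from the definitions and from $\sum_e q_e(\sigma,\sigma)=n$. Part (d) follows from (a)–(c).

For (c), define sequences $\sigma_s$, starting with $\sigma_0=\sigma$. Among the extensions $\tau\in\mathrm{SEQ}(L)$ of $\sigma_s$, choose one for which $\sum_{e\leq s}q_e(\sigma_s,\tau)$ is within $2^{-s}$ of its infimum. Let $\sigma_{s+1}\in\mathrm{SEQ}(L)$ be a proper extension of this $\tau$ that contains all elements of $L$ up to $s$. Under further extension no term of the sum can rise, so no term can fall by more than $2^{-s}$. Hence
$$\lambda_e(\sigma_{s+1},L)\geq q_e(\sigma_s,\sigma_{s+1})-2^{-s}\qquad(e\leq s).$$

The union of the $\sigma_s$ is a text for $L$. Let $\mu=m$ in the team case and $\mu=p$ in the probabilistic case, and let $\varepsilon>0$. By success on this text, and continuity of measure in the probabilistic case, there is a finite set $E$ of grammars for $L$ such that
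$$\sum_{e\in E}q_e(\sigma_s,\sigma_{s+1})\geq\mu-\varepsilon$$
for all large $s$. For large $s$ it follows that $\sum_{e\in E}\lambda_e(\sigma_{s+1},L)\geq\mu-2\varepsilon$.

Take $\varepsilon$ small. In the team case the last sum is an integer, so it is at least $m$. In the probabilistic case it exceeds $m$. Either way, a ballot of weight $m$ supported in $E$ is locked at $(\sigma_{s+1},L)$. □

Call $L$ *$j$-wasteful* if, for some $\sigma$, a ballot of weight at least $j\theta$ that is wrong for $L$ is locked at $(\sigma,L)$. Every language is $0$-wasteful.

**Claim 1** *There are $g$ grammar learners that together identify every $L\in\mathcal L$ that is not $g$-wasteful.*

*Proof.* For $j<g$, learner $j$ searches for $(\sigma,v,w,y)$ such that:

- $v$ and $w$ are locked at $(\sigma,L)$ and have disjoint supports;
- $|v|\geq j\theta$ and $|w|=m$;
- for each $e$ in the support of $v$, the sets $W_e$ and $L$ differ at some $x\leq y$.

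These conditions are testable. The learner outputs a grammar for
$$\Bigl\{x\ \Bigm|\ \sum_{e:\,x\in W_e}w(e)>m/2\Bigr\}.$$

Let $L\in\mathcal L$ not be $g$-wasteful. For some $j<g$ it is $j$-wasteful and not $(j+1)$-wasteful. By Lemma 3(a) and (c), the search of learner $j$ has a solution.

Given any solution, let $w'$ be the restriction of $w$ to the indices that are not grammars for $L$. If $|w'|\geq m/2$, then $|w'|\geq\theta$, and $v+w'$ shows that $L$ is $(j+1)$-wasteful. Hence $|w'|<m/2$, and the displayed set is $L$. □

If $2m-n+g\theta>m$, then $g\theta>n-m$, and by Lemma 3(d) no language in $\mathcal L$ is $g$-wasteful. This proves the "if" half of Theorem 3.

Now let $\mathcal L=\{L_0,L_1,\ldots\}$ be indexed. Put
$$\delta=2m-n+g\theta,$$
and assume that $2^k\delta>m$. A *$j$-chain* is a tuple $(v;\sigma_0,i_0,w_0;\ldots;\sigma_j,i_j,w_j)$ with the following properties.

(i) $\sigma_0\subseteq\cdots\subseteq\sigma_j$ and $L_{i_0}\supsetneq\cdots\supsetneq L_{i_j}$.

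(ii) The ballot $v$ is locked at $(\sigma_0,L_{i_0})$, and $|v|\geq g\theta$. No $e$ in its support satisfies $\mathrm{content}(\sigma_0)\subseteq W_e\subseteq L_{i_0}$.

(iii) For each $l\leq j$, the ballot $w_l$ is locked at $(\sigma_l,L_{i_l})$, and $|w_l|\geq n-m+2^l\delta$.

The chain *covers* $L$ if $\mathrm{content}(\sigma_j)\subseteq L\subseteq L_{i_j}$.

Because the family is indexed, (i)–(iii) are Boolean combinations of r.e. conditions. Being a $j$-chain that covers $L$ is therefore testable. There is no $j$-chain with $j\geq k$, since it would have $|w_k|>n$.

**Claim 2** *Every $g$-wasteful $L\in\mathcal L$ is covered by a $0$-chain.*

*Proof.* Let $v$ and $\sigma$ witness that $L$ is $g$-wasteful. For each $e$ in the support of $v$ with $L\not\subseteq W_e$, append an element of $L-W_e$ to $\sigma$. Every other $e$ in the support has $W_e\not\subseteq L$.

Lemma 3(d) gives an extension $\sigma_0$ and a ballot $w_0$ locked at $(\sigma_0,L)$ with $|w_0|\geq g\theta+m=n-m+\delta$. Let $i_0$ be an index of $L$ in the family. □

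**Claim 3** *If a $j$-chain covers $L\in\mathcal L$ and $L\neq L_{i_j}$, then some $(j+1)$-chain covers $L$.*

*Proof.* For $l\leq j$, let $u_l$ be the restriction of $w_l$ to the grammars for $L_{i_l}$. Since $L_{i_l}\in\mathcal L$, Lemma 3(d) gives $|w_l-u_l|\leq n-m$. Hence $|u_l|\geq2^l\delta$.

By Lemma 3(c), choose $\sigma_{j+1}\supseteq\sigma_j$ and a ballot $u$ of weight $m$ that is right for $L$ and locked at $(\sigma_{j+1},L)$. By Lemma 3(a), the ballots $v,u_0,\ldots,u_j$ are locked there too.

The languages $L_{i_0},\ldots,L_{i_j},L$ are distinct, and all lie between $\mathrm{content}(\sigma_0)$ and $L_{i_0}$. By (ii), the supports of $v,u_0,\ldots,u_j,u$ are therefore pairwise disjoint. The sum $w_{j+1}$ of these ballots is locked at $(\sigma_{j+1},L)$, and
$$|w_{j+1}|\geq g\theta+(2^{j+1}-1)\delta+m=n-m+2^{j+1}\delta.$$
Let $i_{j+1}$ be an index of $L$ in the family. □

For $j<k$, decision learner $j$ searches for a $j$-chain that covers $L$, and outputs a decision procedure for $L_{i_j}$.

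Let $L\in\mathcal L$ be $g$-wasteful. By Claim 2 and the bound on the length of chains, there is a largest $j$ such that a $j$-chain covers $L$, and $j<k$. By Claim 3, every $j$-chain that covers $L$ has $L_{i_j}=L$. So decision learner $j$ identifies $L$. With Claim 1, we obtain $\mathcal L\in\mathbf{Mix}(g,k)$.

This proves the "if" half of Theorem 4. For the "if" half of Theorem 5, choose the rational $m<p$ so that $1/m<2+g/2-2^{-k}$. This inequality is equivalent to $2^k\delta>m$.

For Theorem 6, take $g=0$, require $v=0$ in every chain, and read "grammar for $L$" as "$e$ with $H_e=L$". The definition of a chain then makes no reference to the meaning of hypotheses, so it remains testable. Lemma 3 and Claims 2 and 3 use only the fact that each hypothesis names one set. Theorem 6 follows. ∎

### Proofs of the diagonalizations in Theorems 3–5

We first show how to defeat the members of a mixed team one at a time. We then collect the languages used into an indexed family, and design a team that learns it.

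A *history* is a tuple
$$h=\bigl(a;(t_1,c_1,b_1),\ldots,(t_j,c_j,b_j)\bigr),\qquad j\geq0,$$
where $a\in N$, $t_1<\cdots<t_j$, $c_i\in\{\mathrm G,\mathrm D\}$ and $b_i\in\{0,1\}$. We call $a$ its *column*. The triples are its *steps*, and $c_i$ is the *type* of step $i$. Write $[a,x]$ for $\langle a,0,x\rangle$, and put
$$C_h=\{[a,x]\mid x\in N\}-\{[a,t_i]\mid b_i=0\}.$$
Thus a step with $b_i=0$ drops a point, and a step with $b_i=1$ keeps it. A history is *closed* if its last step has the form $(t,\mathrm D,1)$, and *open* otherwise. When $t$ and $c$ are understood, $hb$ denotes $h$ followed by $(t,c,b)$.

Consider grammar learners $\mathbf M_1,\ldots,\mathbf M_g$ and decision learners $\mathbf M_{g+1},\ldots,\mathbf M_{g+k}$, all computable from an oracle $X$. Member $r$ is *beaten* at $(h,\sigma)$ if both of the following hold:

- $\sigma$ is stabilizing for $\mathbf M_r$ on $C_h$;
- $\mathbf M_r(\sigma)$ is not a correct hypothesis, of the kind required of member $r$, for any $L$ with $\mathrm{content}(\sigma)\subseteq L\subseteq C_h$.

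A beaten member identifies none of these languages $L$. It remains beaten at $(h',\sigma')$ whenever $C_{h'}\subseteq C_h$ and $\sigma\subseteq\sigma'\in\mathrm{SEQ}(C_{h'})$.

For $\sigma\in\mathrm{SEQ}(C_h)$ and a set $Z$ of members, the following procedure is partial computable from $X'$, uniformly in the team.

> **begin** $\mathrm{Next}(h,\sigma,Z)$
>
> Find the first pair $(r,\sigma')$ such that $r\notin Z$ and $\sigma'\supseteq\sigma$ is stabilizing for $\mathbf M_r$ on $C_h$. Let $e=\mathbf M_r(\sigma')$.
>
> If $r>g$ and $\varphi_e(z){\downarrow}=0$ for some $z\in C_h$, append the least such $z$ to $\sigma'$.
>
> Let $y$ be the largest $x$ with $[a,x]\in\mathrm{content}(\sigma')$, or $0$ if there is none.
>
> Return $(r,\sigma',y)$.
>
> **end**

**Lemma 4** *Suppose that all members of $Z$ are beaten at $(h,\sigma)$.*

*(a) If some member of the team identifies $C_h$, then $\mathrm{Next}(h,\sigma,Z)$ returns.*

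*(b) Suppose that it returns $(r,\sigma',y)$. Let $h0$ and $h1$ extend $h$ by steps $(t,c,0)$ and $(t,c,1)$ with $t>y$. Let $\sigma^0=\sigma'$, and let $\sigma^1$ be $\sigma'$ followed by $[a,t]$. Then, for some $b$, all members of $Z\cup\{r\}$ are beaten at $(hb,\sigma^b)$. If $r>g$, one can take $b=0$.*

*Proof.* A member that identifies $C_h$ is not in $Z$, so (a) follows from Lemma 1.

For (b), we have $\sigma^b\in\mathrm{SEQ}(C_{hb})$ for both values of $b$. So the members of $Z$ stay beaten, and $\sigma^b$ is stabilizing for $\mathbf M_r$ on $C_{hb}$, with conjecture $e$.

If $r\leq g$, take $b=0$ when $[a,t]\in W_e$, and $b=1$ otherwise. Then $W_e$ differs at $[a,t]$ from every language between $\mathrm{content}(\sigma^b)$ and $C_{hb}$.

Let $r>g$. If some $z$ was appended, then $\varphi_e$ rejects an element of $\mathrm{content}(\sigma^0)$. Otherwise $\varphi_e$ does not reject $[a,t]$, which lies in $C_h-C_{h0}$. In both cases member $r$ is beaten at $(h0,\sigma^0)$. □

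A *script* is a partial $K$-computable function $\psi$ from histories to $\{\mathrm G,\mathrm D\}\times N$. Suppose that $\psi(h)=(c,y)$. Let $t(h)$ code $h$, $y$ and the halting computation of $\psi(h)$. The record of the computation includes all oracle answers and, for each positive answer, the exact stage at which the queried number enters $K$. Then $t(h)>h$ and $t(h)>y$. Moreover, the set
$$S=\{(h,t(h),c)\mid\psi(h)=(c,y)\text{ for some }y\}$$
is co-r.e., because everything in a purported record can be checked effectively except its negative oracle answers.

A history is *genuine* if $(h',t,c)\in S$ for each of its steps $(t,c,b)$, where $h'$ is the part before that step. Genuineness is a co-r.e. property. The genuine histories of a column form a tree. A node $h$ is a leaf if $\psi(h)$ is undefined, and otherwise has exactly two children, $h0$ and $h1$.

The script is *$(g,k)$-bounded* if it is undefined on closed histories, and every genuine history has at most $g$ steps of type G and at most $k$ steps of type D.

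For an arbitrary history $h$ in column $a$, put
$$C'_h=\begin{cases}C_h,&\text{if $h$ is genuine;}\\ C_h\cup\{\langle a,1,\langle h,s\rangle\rangle\},&\text{if $h$ is first seen not to be genuine at stage $s$.}\end{cases}$$
We call the extra element a *marker*. Membership in $C'_h$ is decidable uniformly in $h$. Hence $\mathcal L_\psi=\{C'_h\mid h\text{ is a history}\}$ is an indexed family.

**Claim 4** *If $\psi$ is $(g,k)$-bounded and $2^k(2m-n+g\lceil m/2\rceil)\leq m$, then* $\mathcal L_\psi\in\mathbf{Team}^m_n\mathbf{TxtEx}$.

*Proof.* To each genuine $h$ we assign sets $A_h\subseteq U_h\subseteq\{1,\ldots,n\}$ with $|A_h|=m$. Informally, $U_h$ contains the members already committed to a grammar, and $A_h$ contains those whose grammar follows the branch as far as $h$. Put
$$d_h=|U_h|-(n-m).$$

At a root, let $A_h=U_h=\{1,\ldots,m\}$. Suppose that $h$ has children. Split $A_h$ into $B_0$ and $B_1$, giving the smaller elements to $B_1$, with
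$$|B_1|=\begin{cases}\lceil m/2\rceil,&\text{if the step has type G;}\\ \max(0,d_h),&\text{if the step has type D.}\end{cases}$$
Let $R_b$ consist of the $m-|B_b|$ least positive integers outside $U_h$, and put
$$A_{hb}=B_b\cup R_b,\qquad U_{hb}=U_h\cup R_b.$$

We must show that $d_h\leq m$ throughout. This makes every split possible and keeps $U_h$ within $\{1,\ldots,n\}$. At a root, $d_h=2m-n$. A step of type G increases $d_h$ by at most $\lceil m/2\rceil$. A step of type D gives
$$d_{h0}=\max(d_h,2d_h),\qquad d_{h1}=d_h+m-\max(0,d_h)\leq m.$$
The second formula settles closed histories, which have no children.

Let $h$ be open, with $g'$ steps of type G and $k'$ steps of type D. Put $\eta=2m-n+g'\lceil m/2\rceil$. Induction on the length of $h$ gives $d_h\leq\max(\eta,2^{k'}\eta)$. If $\eta\leq0$, this bound is at most $0$. If $\eta>0$, it is at most $m$ by hypothesis.

The sets $A_h$ and $U_h$ are computed from the types and bits of $h$ alone. We use the same recursion for histories that are not genuine, taking both sets to be empty if it breaks down. Member $r$ *joins* at $h$ if $r\in U_h$ and $r\notin U_{h'}$ for every proper initial segment $h'$ of $h$.

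For $h$ in column $a$, let $V_{r,h}$ be obtained from $C_h$ by removing each $[a,x]$ for which the following holds:

> some genuine $h'\supsetneq h$ with $r\in A_{h'}$ has a last step of the form $(x,c,0)$.

The parent of such an $h'$ has code less than $x$. So, given $x$, there are finitely many candidates for $h'$, and they can be listed effectively. The set of removed points is therefore co-r.e. Hence $V_{r,h}$ is r.e., uniformly in $r$ and $h$.

Say that $h$ *agrees* with $L$ if $L\subseteq\{[a,x]\mid x\in N\}$ and, for each step of $h$, we have $[a,t_i]\in L$ exactly when $b_i=1$. This is testable.

Member $r$ works as follows. If it sees a marker, it decodes $h$ from the marker and outputs a fixed grammar for $C'_h$. Until then, it searches for a genuine $h$ that agrees with $L$ and at which $r$ joins, and outputs a grammar for $V_{r,h}$.

All members identify the languages that contain a marker. Any other language $L$ of the family equals $C_{h^*}$ for a genuine leaf $h^*$, since the trees are finite and a step with $b=1$ does not change the language. The genuine histories that agree with $L$ are exactly the initial segments of $h^*$.

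Let $r\in A_{h^*}$. It joins at exactly one initial segment $h$ of $h^*$, so it converges to a grammar for $V_{r,h}$. After joining, $r$ is never again placed in a set $R_b$. At each later split it therefore belongs to $A_{h'b}$ only if it belongs to $A_{h'}$, and then for only one value of $b$. Consequently, the genuine $h'\supseteq h$ with $r\in A_{h'}$ form exactly the path from $h$ to $h^*$, and $V_{r,h}=C_{h^*}$. All $m$ members of $A_{h^*}$ thus identify $L$. □

**Claim 5** *There is a $(g,k)$-bounded script $\psi$ with the following property. For every team of $g$ grammar learners and $k$ decision learners, there is a genuine open leaf $h$ such that no member identifies $C_h$.*

*Proof.* By the usual slowing down, there is an effective list of machines such that every machine has the same limits on all texts as some machine on the list [17]. Let column $a$ be devoted to the $a$-th tuple of $g+k$ machines from this list. We apply Next to that tuple, with $X=\emptyset$.

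Define $\psi(h)$, and auxiliary values $\sigma_h$ and $Z_h$, by recursion on $h$. At a root, $\sigma_h$ and $Z_h$ are empty. Suppose that $h$ is open, its auxiliary values are defined, and $\mathrm{Next}(h,\sigma_h,Z_h)$ returns $(r,\sigma',y)$. Put $\psi(h)=(c,y)$, where $c=\mathrm G$ if $r\leq g$ and $c=\mathrm D$ otherwise. To each extension of $h$ by a step $(t,c,b)$ with $t>y$, assign the values $\sigma^b$ and $Z_h\cup\{r\}$, with $\sigma^b$ as in Lemma 4. Everything else is undefined.

This function is partial $K$-computable. It is $(g,k)$-bounded, because each step uses a new member of the corresponding kind.

Start at the root of column $a$. As long as Next returns, move to the genuine child provided by Lemma 4(b), taking $b=0$ at steps of type D. Each history $h$ visited is open, and all members of $Z_h$ are beaten at $(h,\sigma_h)$. After at most $g+k$ steps we reach an open leaf, at which Next does not return. By Lemma 4(a), no member identifies its language. □

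Claims 4 and 5 prove the "only if" half of Theorem 4. Each language of $\mathcal L_\psi$ has only finitely many subsets in $\mathcal L_\psi$. So it has a finite tell-tale in the sense of [3], which justifies the remark on noncomputable learners in Section 3.

For Corollary 1(b), take $m=1$, $n=2$ and $g=0$. The inequality in Claim 4 then holds for every $k$, and the family and the team are obtained uniformly in $k$. Tag the elements of the $k$-th family's languages with $k$, and take the union of the families. This union is indexed. Two machines learn it by reading the tag, and no finite team of decision learners learns it.

For Theorem 5, suppose that $1/p\geq2+g/2-2^{-k}$. Take $m=2^{k+1}$ and $n=m(2+g/2-2^{-k})$. Then $2^k(2m-n+g\lceil m/2\rceil)=m$, so some indexed family lies in $\mathbf{Team}^m_n\mathbf{TxtEx}-\mathbf{Mix}(g,k)$. A machine that chooses a team member uniformly, by rejection sampling, learns this family with probability at least $m/n\geq p$.

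For Theorem 3, suppose that $n\geq m+g\lceil m/2\rceil$. Take the script of Claim 5 and the class
$$\{C_h\mid h\text{ is a genuine open leaf}\}.$$
It consists of computable languages and is not in $\mathbf{Mix}(g,k)$. Modify the team of Claim 4 at steps of type D by setting
$$A_{h0}=A_h,\qquad A_{h1}=\emptyset,\qquad U_{h0}=U_{h1}=U_h.$$
Only steps of type G now add members, so $|U_h|\leq m+g\lceil m/2\rceil\leq n$. Each open leaf $h^*$ still has $|A_{h^*}|=m$. The members of $A_{h^*}$ identify $C_{h^*}$ by the same argument as before. ∎

### Proof of Theorem 7

**Part (a).** The "if" half follows from Theorem 4. Suppose that $2^k(2m-n)\leq m$ and that $X$ is not high.

Fix a $K$-computable enumeration of $K'$, and let $s(z)$ be the stage at which $z\in K'$ appears. Identify the columns with the $k$-tuples $a=(z_1,\ldots,z_k)$. If $h$ is an open history in column $a$ with $j<k$ steps, and $z_{j+1}\in K'$, put
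$$\psi(h)=(\mathrm D,s(z_{j+1})).$$
Leave $\psi$ undefined otherwise. This script is $(0,k)$-bounded, so $\mathcal L_\psi\in\mathbf{Team}^m_n\mathbf{TxtEx}$ by Claim 4.

Assume that $k$ decision learners with oracle $X$ learn $\mathcal L_\psi$. For each column $a$, run the following procedure, which is effective in $X'$. Start at the root, with $\sigma$ and $Z$ empty.

> **Round $j$**, for $j=1,\ldots,k$:
>
> Compute $\mathrm{Next}(h,\sigma,Z)=(r,\sigma',y)$, and put $y_j(a)=y$.
>
> Wait until $z_j$ appears in $K'$. If $s(z_j)<y$, stop.
>
> Otherwise replace $(h,\sigma,Z)$ by $(h0,\sigma',Z\cup\{r\})$, where $h0$ is the genuine child. We then say that $a$ *survives* round $j$.

In a round that is survived, $t(h)>s(z_j)\geq y$. By Lemma 4(b), the members of $Z$ are therefore always beaten. Since $C_h\in\mathcal L_\psi$, no column survives $k$ rounds. By Lemma 4(a), $y_{j+1}(a)$ is defined whenever $a$ survives $j<k$ rounds.

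The case $j=k$ of the next claim thus gives a contradiction.

**Claim 6** *For each $j\leq k$ and all $z_{j+1},\ldots,z_k$, there are $z_1,\ldots,z_j$ such that $(z_1,\ldots,z_k)$ survives $j$ rounds.*

*Proof.* The case $j=0$ is trivial. Assume the claim for some $j<k$, and fix $z_{j+2},\ldots,z_k$.

The set of columns that survive $j$ rounds is r.e. in $X'$. By the induction hypothesis, we can therefore use $X'$ to find, for each $z$, a column
$$a(z)=(z_1,\ldots,z_j,z,z_{j+2},\ldots,z_k)$$
that survives $j$ rounds. The function $f(z)=y_{j+1}(a(z))$ is total and computable from $X'$.

If $s(z)<f(z)$ for all $z\in K'$, then $K'\leq_T X'$, because $K\leq_T X'$. Since $X$ is not high, some $z\in K'$ has $s(z)\geq f(z)$. The column $a(z)$ then survives $j+1$ rounds. □

**Part (b).** Let $X$ be high. By the limit lemma, every $K'$-computable property is testable with oracle $X$, and Lemma 2 relativizes.

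Let $\{L_0,L_1,\ldots\}$ be an indexed family learned by $m$ out of $n$ grammar learners. We use the ballots of this team. For $1\leq j\leq\lfloor n/m\rfloor$, learner $j$ searches for $(\sigma,w,e,i,y)$ such that:

- $w$ is locked at $(\sigma,L)$, and $|w|\geq jm$;
- $e$ is in the support of $w$, and $W_e=L_i$;
- any two grammars in the support of $w$ that enumerate different sets differ at some $x\leq y$;
- $L_i$ and $L$ agree on all $x\leq y$.

It outputs a decision procedure for $L_i$.

Given $L$ in the family, take the largest $j$ such that a ballot of weight at least $jm$ is locked at $(\sigma,L)$ for some $\sigma$. By Lemma 3(b) and (c), $1\leq j\leq\lfloor n/m\rfloor$. By Lemma 3(d) and the choice of $j$, every such ballot has a grammar for $L$ in its support. The search of learner $j$ therefore has a solution. In any solution, $W_e$ agrees up to $y$ with the set enumerated by a correct grammar in the support, so $L_i=W_e=L$.

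Conversely, let $k<\lfloor n/m\rfloor$. Consider the indexed family of all subsets of $\{[0,x]\mid x\in N\}$ that omit at most $k$ points. For each $j\leq k$, one machine learns the sets that omit exactly $j$ points, by guessing that the first $j$ unseen points are the omitted ones. Since $(k+1)m\leq n$, taking $m$ copies of each machine shows that the family is in $\mathbf{Team}^m_n\mathbf{TxtEx}$.

Suppose that $k$ decision learners with oracle $X$ learn this family. Start at the root of column $0$ and apply Lemma 4 $k$ times, always with $b=0$. All $k$ learners are then beaten on a language that omits $k$ points, which is a contradiction. ∎
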